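\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fN}{f^{\mathrm{NTK}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ad}{ad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{innercustomthm}{Theorem}
\newenvironment{customthm}[1]
{\renewcommand\theinnercustomthm{#1}\innercustomthm}{\endinnercustomthm}
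\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[The holonomy of the NTK geometry]{Wide neural networks: From the curvature of the NTK geometry to the erasure of the initial random field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An infinitely wide network in the neural tangent kernel (NTK) parametrization keeps no trace of earlier labels on its training inputs, and it never forgets its random initialization. We determine for how long a network with one hidden layer of finite width $n$ behaves in this way, and what happens afterwards. There are three main results.
\begin{itemize}
\item The NTK prediction survives every bounded history of labels of duration $o(\sqrt n)$. This is sharp. The obstruction is a curvature, proportional to the third moment of the initial output weights. For symmetric initializations the duration improves to $o(n)$.
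\item For symmetric initializations and oscillating labels, training has a new limit at times of order $n$. The law of the neurons follows a nonlinear flow of Lie brackets, and the output is a Gaussian field transported along that flow. The error is of order $n^{-1/2}$.
\item The limit can be controlled. For $\tanh$ networks with random signs as output weights and a fixed, sufficiently large training set, an arbitrarily small deterministic oscillation of the labels, lasting a time $O(n)$, makes the network converge uniformly close to any prescribed continuous interpolant of the data. The oscillation does not depend on the initialization, whose random field it erases. The order $n$ is optimal.
\end{itemize}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Context}

Carvalho, Costa, Mour\~ao and Oliveira \cite{CCMO} study a shallow network of width $n$ as a random field. They expand its initial law in powers of $n^{-1/2}$, and they show that, for fixed labels, its training stays close for all time to the linear flow of the limiting neural tangent kernel \cite{Jacot}. They also point out a geometric difficulty. At infinite width, training is the flow of a vector field on the space of outputs. At finite width it is not, because many parameters give the same outputs and the kernel varies among them.

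This article measures the consequences of that difficulty. They are negligible during a single training run, but they accumulate when the labels change, and eventually they decide which function the network learns.

\subsection{Summary}

\subsubsection{Curvature}
Where the NTK matrix is invertible, the map from parameters to training outputs is a submersion. Gradient flow moves orthogonally to its fibers, whatever the labels. Training is therefore parallel transport for a connection. When the training outputs describe a loop, the network comes back to the same fiber, possibly with different predictions at other inputs. This holonomy is invisible at infinite width. We show that a loop changes the predictions by order $n^{-1/2}$, with a coefficient containing the third moment that also enters the first non-Gaussian correction of \cite{CCMO}. For a symmetric initialization the change is $O(n^{-1})$.

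\subsubsection{Holonomy}
In the symmetric case we add up the effect of order $n$ loops. The result couples a mean field equation for the neurons to a linear equation for the random field. Relating these two descriptions is one of the questions raised in \cite{CCMO}. We then treat the labels as controls. The limit has infinitely many degrees of freedom and a random initial state, while the controls are finitely many and deterministic. Nevertheless they can shift the mean of the field by a dense set of functions and make its variance arbitrarily small.

\subsection{Main results}

For $x\in\R^d$ consider the network
\begin{equation}\label{eq:net}
f(x)=\frac1{\sqrt n}\sum_{j=1}^n\big(a_j\,\sigma(w_j\cdot x+b_j)+c_j\big).
\end{equation}
The activation is analytic and the tuples $(a_j,c_j,w_j,b_j)$ are initially bounded and i.i.d.; see Section \ref{ss:setting} for the precise assumptions. The initialization is \emph{symmetric} if $(a_j,c_j)$ and $(-a_j,-c_j)$ have the same law.

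Fix distinct inputs $X=(X_1,\dots,X_N)$. A \emph{schedule} is a bounded measurable function $t\mapsto Y(t)\in\R^N$. All parameters follow the gradient flow of $\frac12|f(X)-Y(t)|^2$. We write $f_t$ for the network at time $t$ and $f_\infty=\lim_{t\to\infty}f_t$. Let $K$ be the infinite width NTK. Under its linear flow, $f_t-f_0$ stays in the span of the functions $K(\cdot,X_k)$. Thus every schedule that is eventually equal to $Y^*$ leads to the same random function
\begin{equation}\label{eq:fNTK}
\fN=f_0+K(\cdot,X)\,K(X,X)^{-1}\big(Y^*-f_0(X)\big).
\end{equation}
Below, $\|\cdot\|_\Omega$ is the supremum norm on an arbitrary fixed closed cube $\Omega\subset\R^d$ containing $X$.

\begin{customthm}{A}[Short form of Theorem \ref{thm:life}]
Let $n_*=n$ if the initialization is symmetric and $n_*=\sqrt n$ otherwise. Consider uniformly bounded schedules, possibly depending on the initialization, that equal $Y^*$ after a time $t_1=o(n_*)$. With arbitrarily high probability, training converges and
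\[
\|f_\infty-\fN\|_\Omega\le C\Big(\frac1{\sqrt n}+\frac{t_1}{n_*}\Big).
\]
\end{customthm}

Both time scales are sharp, by Example \ref{ex:skew} and Theorem C.

\begin{customthm}{B}[Short form of Theorem \ref{thm:limit}]
Let the initialization be symmetric. Let $Y(t)$ consist of a mean and finitely many odd harmonics, with coefficients depending on $\tau=t/n\in[0,T]$. Up to errors $O(n^{-1/2})$ and exponentially decaying transients:
\begin{itemize}
\item the NTK is a deterministic kernel $K_\tau$, obtained by moving the law of the neurons along the Lie brackets of the gradients of the training examples;
\item $f_t$ is the sum of a deterministic function and a normalized sum of $n$ centered i.i.d.\ fields, both determined by a linear Volterra equation. In particular it is asymptotically Gaussian.
\end{itemize}
\end{customthm}

The principal result concerns the functions that can be reached in this limit.

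\begin{customthm}{C}[A case of Theorem \ref{thm:control} and Proposition \ref{prop:rich}]
Let $\sigma=\tanh$. Initialize the $a_j$ as uniform signs, $c_j=0$, and $(w_j,b_j)$ uniformly in a centered box. Let $X_1,X_2,\dots$ be independent samples from a density on $\R^d$. Almost surely there is $N_0$ such that the following holds for every $N\ge N_0$.

For every continuous $f^*:\Omega\to\R$ and every $\delta>0$ there are $T>0$ and deterministic schedules with
\[
|Y(t)-f^*(X)|\le\delta\ \text{ for all }t,\qquad Y(t)=f^*(X)\ \text{ for }t\ge Tn,
\]
such that, for all large $n$, with probability at least $1-\delta$ over the initialization,
\[
\|f_\infty-f^*\|_\Omega\le\delta .
\]
\end{customthm}

The training set is fixed before $\Omega$, $f^*$ and $\delta$ are chosen, so the values $f^*(X)$ say almost nothing about $f^*$. The rest of the information is carried by the small oscillations. When $d=1$, which is the setting of \cite{CCMO}, eight suitably chosen inputs suffice. The schedule uses no knowledge of the initial weights and no feedback from the network. By Theorem A, even a schedule with full knowledge needs a time of order $n$.

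The results are restricted to one hidden layer and bounded initial weights. The proof gives no estimate of the constant $T$, or of the necessary width, in terms of $f^*$ and $\delta$.

\subsection{Related works}

The linear description of training comes from \cite{Jacot,Du,Lee,Chizat}. Quantitative Gaussian approximations of trained shallow networks are proved in \cite{CCMO,Mosig}, and Edgeworth expansions at initialization appear in \cite{Antognini,CCMO,Celli}. The results on training concern fixed labels, for which the residual is integrable in time and no holonomy accumulates.

Our evolution equations are a form of the neural tangent hierarchy of \cite{Huang}. That symmetry reduces the motion of the kernel to order $n^{-1}$ is known from \cite{Huang,Dyer}, and \cite{Roberts} computes perturbatively how predictions depend on the training algorithm at that order. Here these corrections are summed until they are of order one. The equation for the field is analogous to the fluctuation equation of \cite{Chen}, which is set in the mean field parametrization.

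Lie brackets of training gradients are central in \cite{Li}, where time dependent losses are considered and reachable sets are identified with orbits. They are also used to study conservation laws and invariant manifolds \cite{Marcotte,Zhao,Beyond}, and continual learning \cite{Dherin}. These works fix the parameter space. An orbit argument of that kind provides a control that depends on the starting point, with no bound on its duration as $n$ grows. Theorem C requires one control for most starting points, with a duration of the optimal order. Labels are used as controls for the linearized dynamics of the training outputs in \cite{Andersson}, and \cite{Shumailov} manipulates training experimentally by reordering data. The slow drift caused by label noise in stochastic gradient descent \cite{LiWangArora} is a different effect, which comes from an It\^o correction.

Several methods are borrowed. That oscillating controls generate brackets is classical \cite{Kurzweil,Sussmann}. The control of ensembles through dense Lie algebras of vector fields is developed in \cite{Agrachev} and, for residual networks, in \cite{Cuchiero,Tabuada}. In the last two works the ensemble consists of data points, whereas ours consists of neurons. Extracting vector fields by rescaling along a contraction is an idea from holomorphic dynamics \cite{Nakai,Loray}. Our continuity arguments follow the pattern of \cite{CCMO}.

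\section{The geometry of training with variable labels}

\subsection{Setting}\label{ss:setting}

Put $m=d+1$, $\xi=(x,1)$, $\xi_k=(X_k,1)$ and $\e=n^{-1/2}$. A neuron is a point $\theta=(a,c,y)\in\R^{d+3}$, where $y=(w,b)\in\R^m$. Its output is
\[
p_x(\theta)=a\,\sigma(\xi\cdot y)+c .
\]
We write $\nu(h)=\int h\,d\nu$ and $p_X=(p_{X_k})_k$. The following assumptions are always in force.
\begin{itemize}
\item[(H1)] $\sigma$ is real analytic, is not a polynomial, and $\sigma',\sigma''$ are bounded.
\item[(H2)] The initial neurons are i.i.d.\ with a compactly supported law $\mu$. The pair $(a,c)$ is centered and independent of $y$, $a$ is not almost surely zero, and the law $\mu_{\rm in}$ of $y$ has a density.
\end{itemize}
A function $h(\theta)$ is called even or odd according to its parity under $\iota(a,c,y)=(-a,-c,y)$. Thus $p_x$ is odd, and $\mu$ is symmetric when it is $\iota$-invariant.

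A measure $\nu$ on neurons has the kernel $K[\nu](x,x')=\nu(\nabla p_x\cdot\nabla p_{x'})$. If $\mu^n_t$ is the empirical measure of the neurons at time $t$, then $K^n_t=K[\mu^n_t]$ is the finite width NTK, while $K=K[\mu]$. A kernel written without arguments denotes its $N\times N$ matrix on $X$.

\begin{lemma}\label{lem:indep}
If $\nu\ne0$ is a compactly supported signed measure on $\R^d$, then the analytic function $\varphi(y)=\int\sigma(\xi\cdot y)\,d\nu(x)$ is not constant. Consequently $K[\mu']$ is positive definite for every compactly supported probability measure $\mu'$ whose $y$-marginal has a density.
\end{lemma}

\begin{proof}
We have $\partial_b\partial_w^\beta\varphi(0,b)=\sigma^{(|\beta|+1)}(b)\int x^\beta d\nu$. If $\varphi$ were constant, all moments of $\nu$ would vanish. For the second claim, the derivative in $a$ gives $v\cdot K[\mu']v\ge\int(\sum_kv_k\sigma(\xi_k\cdot y))^2d\mu'$, and a nonzero analytic function vanishes only on a null set.
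\end{proof}

All the randomness is contained in $\G_n=\sqrt n(\mu^n_0-\mu)$. For instance $f_0(x)=\G_n(p_x)$.

\begin{lemma}\label{lem:emp}
There are $k_0$ and a compact set $\mathcal K\subset\R^{d+3}$ with the following property. For each $\delta>0$ there is $L$ such that, for every $n$, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
|\G_n(h)|\le L\|h\|_{C^{k_0}(\mathcal K)}\qquad\text{for all smooth }h .
\end{equation}
\end{lemma}

\begin{proof}
Take a cube $\mathcal K$ with $\supp\mu$ in its interior. Multiply $h$ by a cutoff and expand it in the Fourier characters $e_j$ of the cube. Then
\[
|\G_n(h)|^2\le C\|h\|_{C^{k_0}(\mathcal K)}^2\sum_j(1+|j|^2)^{-k_0}|\G_n(e_j)|^2 .
\]
Since $\E|\G_n(e_j)|^2\le1$, the sum has bounded expectation when $2k_0>d+3$.
\end{proof}

Our estimates on the dynamics are deterministic on the event \eqref{eq:event}.

\subsection{Training as a flow on the space of neurons}

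Regard $V_k=\nabla p_{X_k}$ as a vector field, acting on functions as a derivation. It exchanges even and odd functions. With the residual $r(t)=Y(t)-f_t(X)$, training reads
\begin{equation}\label{eq:flow}
\dot\theta_j=\e\sum_kr_kV_k(\theta_j),\qquad \partial_tf_t(x)=K^n_t(x,X)\,r .
\end{equation}
All neurons are moved by the same diffeomorphism $\Theta_t$, the flow of $\e\sum_k r_k(t)V_k$.

Let $B_{xx'}=[\nabla p_x,\nabla p_{x'}]$ and $B_{kl}=[V_k,V_l]$. Writing $z=\xi\cdot y$, $z'=\xi'\cdot y$ and $s=a^2$, one finds
\begin{equation}\label{eq:bracket}
B_{xx'}=\big(\sigma(z)\sigma'(z')+s\,(\xi\cdot\xi')\,\sigma'(z)\sigma''(z')\big)\,\xi'\cdot\partial_y-(x\leftrightarrow x').
\end{equation}
These fields preserve $a$ and $c$, commute with $\iota$, and grow at most linearly in $y$. Define
\[
U(t)=\int_0^tr,\qquad \ell(t)=\int_0^t|r|,\qquad \cA_{kl}(t)=\frac12\int_0^t(U_kr_l-U_lr_k).
\]
Thus $\ell$ is the length of the path $U$ and $\cA_{kl}$ are its signed areas. Let $\Xi_t$ be the flow of $\e^2\sum_{k<l}\dot\cA_{kl}B_{kl}$. We write $e^W$ for the time one flow of a field $W$, and $\Phi^*W=(D\Phi)^{-1}W\circ\Phi$.

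\begin{lemma}\label{lem:normal}
Suppose that $|U|\le\Lambda$ and $\ell\le\Lambda n$ on $[0,t]$. For large $n$, in every $C^j$ norm on every compact set,
\[
\Xi_t=\mathrm{id}+O(\e^2\ell(t)),\qquad \Theta_t=e^{\e U(t)\cdot V}\circ\Xi_t+O(\e^3\ell(t)).
\]
The constants depend on $r$ only through $\Lambda$.
\end{lemma}

\begin{proof}
We have $\e^2\int_0^t|\dot\cA|\le C\e^2\ell\le C$. By \eqref{eq:bracket} and Gr\"onwall's inequality, $\Xi_t$ sends a compact set into a fixed compact set and satisfies the first estimate.

Put $W=\e U(t)\cdot V$. Variation of constants gives $(De^W)^{-1}\partial_te^W=\int_0^1(e^{\lambda W})^*\dot W\,d\lambda$. Hence $e^{-W}\circ\Theta_t$ is the flow of
\[
(e^W)^*\dot W-\int_0^1(e^{\lambda W})^*\dot W\,d\lambda=\int_0^1\lambda\,(e^{\lambda W})^*[W,\dot W]\,d\lambda=\tfrac12[W,\dot W]+O(\e^3|r|).
\]
Since $\frac12[W,\dot W]=\e^2\sum_{k<l}\dot\cA_{kl}B_{kl}$, Gr\"onwall's inequality for the two flows and their derivatives gives the second estimate.
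\end{proof}

\subsection{Curvature and the lifetime of the NTK prediction}

Define the \emph{curvature}
\[
\cR_{kl}(x)=\mu(B_{kl}p_x)-K(x,X)K^{-1}\mu(B_{kl}p_X).
\]
It is the effect on the prediction at $x$ of the part of $B_{kl}$ orthogonal to $V_1,\dots,V_N$ in $L^2(\mu)$. Put $z_k=\xi_k\cdot y$. Since $\E a=0$, formula \eqref{eq:bracket} gives
\begin{equation}\label{eq:skew}
\mu(B_{kl}p_x)=\E[a^3]\,(\xi_k\cdot\xi_l)\,\E\Big[\sigma'(\xi\cdot y)\,\xi\cdot\big(\sigma'(z_k)\sigma''(z_l)\xi_l-\sigma'(z_l)\sigma''(z_k)\xi_k\big)\Big].
\end{equation}
For comparison, when $c=0$ the term of order $n^{-1/2}$ in the Edgeworth series of \cite{CCMO} is proportional to $\E[a^3]\,\E[\sigma(\xi\cdot y)^3]$.

\begin{theorem}\label{thm:life}
Let $n_*=n$ if $\mu$ is symmetric and $n_*=\sqrt n$ otherwise. Given $\delta,\Lambda>0$ there are $c_0,C>0$ such that, for large $n$, the following holds with probability at least $1-\delta$. For every schedule with $|Y|\le\Lambda$ that equals $Y^*$ after a time $t_1\le c_0n_*$, the parameters converge and
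\begin{equation}\label{eq:life}
\|f_\infty-\fN\|_\Omega\le C(n^{-1/2}+t_1/n_*).
\end{equation}
If $t_1\le c_0\sqrt n$, then also
\begin{equation}\label{eq:area}
\Big\|f_\infty-\fN-\frac1{\sqrt n}\sum_{k<l}\cA_{kl}(\infty)\,\cR_{kl}\Big\|_\Omega\le\frac C{\sqrt n}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{ap:life}. It also shows that $K^n_t=K+O(\e)$ for all $t$ when $t_1\le c_0\sqrt n$.

\begin{example}[The scale $\sqrt n$ is attained]\label{ex:skew}
Let $d=1$, $\sigma=\tanh$, $X=(0,1)$ and $\E[a^3]\neq0$. Suppose first that $\mu_{\rm in}$ is the point mass at $(w,b)=(1,0)$. Then \eqref{eq:skew} is a nonzero multiple of $(1+x)\sigma'(x)$, which tends to $0$ as $x\to\pm\infty$. On the other hand $K(x,X)\to(1,1\pm\tanh1)$, so no nonzero combination of the $K(\cdot,X_k)$ tends to $0$ at both ends. Hence $K$ is invertible and $\cR_{12}\not\equiv0$. By analyticity $\|\cR_{12}\|_\Omega>0$, and this persists for densities concentrated near $(1,0)$.

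Now take $Y=Y^*+Ku+\dot u$ until time $t_1=c_0\sqrt n$, with $u=(\cos t,\sin t)$. The error $e=\dot u-r$ solves $\dot e=-K^n_te+(K^n_t-K)\dot u$, so $\int_0^{t_1}|e|=O(1)$. Therefore $U-u$ has total variation $O(1)$ on $[0,t_1]$, and integration by parts gives $\cA_{12}(\infty)=t_1/2+O(1)$. By \eqref{eq:area}, $f_\infty-\fN=\frac{c_0}2\cR_{12}+O(n^{-1/2})$.
\end{example}

\section{The evolution at times proportional to the width}\label{sec:limit}

From now on $\mu$ is symmetric, except in Appendix \ref{ap:life}. A \emph{slow schedule} has the form
\begin{equation}\label{eq:slow}
Y(t)=\bar Y(\tau)+\operatorname{Re}\sum_{j}Z_j(\tau)e^{\ii jt},\qquad\tau=t/n\in[0,T],
\end{equation}
where $j$ runs over finitely many odd positive integers. The function $\bar Y:[0,T]\to\R^N$ is Lipschitz, and the $Z_j:[0,T]\to\mathbb C^N$ are Lipschitz between finitely many jumps. They are deterministic and independent of $n$.

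\subsection{Evolution of the neurons}

Define a flow $\Phi_\tau$, with $\Phi_0=\mathrm{id}$, by
\begin{equation}\label{eq:Phi}
\begin{gathered}
\partial_\tau\Phi_\tau=B_\tau\circ\Phi_\tau,\qquad B_\tau=\sum_{k<l}A_{kl}(\tau)B_{kl},\qquad A_{kl}=\sum_j\frac j2\operatorname{Im}(\zeta_{jk}\overline{\zeta_{jl}}),\\
\zeta_j=(K_\tau+\ii j)^{-1}Z_j,\qquad K_\tau=K[\mu_\tau],\qquad\mu_\tau=(\Phi_\tau)_*\mu .
\end{gathered}
\end{equation}
This is a locally Lipschitz ordinary differential equation in $C(\supp\mu,\R^{d+3})$. The matrix $A$ is bounded because $\|(K_\tau+\ii j)^{-1}\|\le1$, so \eqref{eq:bracket} gives a unique solution on $[0,T]$. It extends to a flow of diffeomorphisms of $\R^{d+3}$ that preserve $a,c$ and commute with $\iota$. By Lemma \ref{lem:indep}, $K_\tau$ is positive definite. We set
\[
\Phi_{\tau,\tau'}=\Phi_\tau\circ\Phi_{\tau'}^{-1},\qquad u(t)=\operatorname{Re}\sum_j\zeta_j(t/n)e^{\ii jt}.
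\]

\subsection{Evolution of the random field}

The field is described by a linear functional $\rho_\tau$ on smooth odd functions and a multiplier $q(\tau)\in\R^N$. Given a compactly supported distribution $\G$, we require
\begin{align}
\rho_0(h)&=\G(h)+\sum_k\big(K^{-1}(\bar Y(0)-\G(p_X))\big)_k\,\mu(V_kh),\label{eq:rho0}\\
\rho_\tau(h)&=\rho_0(h\circ\Phi_{\tau,0})+\sum_k\int_0^\tau q_k(\tau')\,\mu_{\tau'}\big(V_k(h\circ\Phi_{\tau,\tau'})\big)\,d\tau',\label{eq:rho}\\
\rho_\tau(p_X)&=\bar Y(\tau).\label{eq:constraint}
\end{align}
Unless otherwise stated $\G=\G_n$. Then $\rho_0(p_x)$ is the prediction \eqref{eq:fNTK} for the labels $\bar Y(0)$. Equation \eqref{eq:rho} can be restarted at any time, and the system is invariant under changes of speed in $\tau$.

\begin{lemma}\label{lem:volterra}
The system \eqref{eq:rho0}--\eqref{eq:constraint} has a unique solution with $q\in L^\infty$. On the event \eqref{eq:event}, $q$ is bounded independently of $n$. Moreover
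\begin{equation}\label{eq:affine}
\rho_\tau(p_x)=\bar f_\tau(x)+\G(h_{\tau,x}),
\end{equation}
where $\bar f_\tau$ and $h_{\tau,x}$ are smooth in $x$ and independent of $\G$. For a given path $\Phi$, the function $\bar f_\tau$ is linear in $\bar Y$, and $h_{\tau,x}$ does not depend on $\bar Y$. The function $h_{\tau,x}$ is the sum of $p_x\circ\Phi_\tau$, a combination of the $p_{X_k}$, and integrals of the $\partial_{\tau'}(p_{X_k}\circ\Phi_{\tau'})$ against bounded coefficients.
\end{lemma}

\begin{proof}
The matrix $G(\tau,\tau')_{lk}=\mu_{\tau'}(V_k(p_{X_l}\circ\Phi_{\tau,\tau'}))$ is Lipschitz in both variables, and $G(\tau,\tau)=K_\tau$. The constraint holds at $\tau=0$, so it is equivalent to its derivative
\[
K_\tau q(\tau)+\int_0^\tau\partial_\tau G(\tau,\tau')\,q(\tau')\,d\tau'=\bar Y'(\tau)-\rho_0\big(\partial_\tau(p_X\circ\Phi_\tau)\big).
\]
This is a Volterra equation of the second kind with bounded kernel, and its Neumann series gives the unique solution. Substitution in \eqref{eq:rho} proves the remaining claims.
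\end{proof}

\subsection{Convergence to the limit}

\begin{theorem}\label{thm:limit}
Fix a slow schedule and $\delta>0$. There are $C,\lambda>0$ such that, for large $n$, with probability at least $1-\delta$, for all $t=n\tau\le nT$ and all $x,x'\in\Omega$,
\begin{align}
|K^n_t(x,x')-K_\tau(x,x')|&\le Cn^{-1/2},\label{eq:limK}\\
|f_t(x)-\rho_\tau(p_x)-K_\tau(x,X)u(t)|&\le C\big(n^{-1/2}+e^{-\lambda(t-t_*)}\big).\label{eq:limf}
\end{align}
Here $t_*\le t$ is the time of the last jump of the $Z_j$, or $0$ if there has been none.

Suppose also that $Z_j=0$ and $\bar Y=Y^*$ near $\tau=T$, and continue training with labels $Y^*$. Then the parameters converge, $\|f_\infty-\rho_T(p_\cdot)\|_\Omega\le Cn^{-1/2}$, and the final kernel is within $Cn^{-1/2}$ of $K_T$.
\end{theorem}

The proof is in Appendix \ref{ap:limit}. By \eqref{eq:affine} and the central limit theorem, the finite dimensional distributions of $\rho_\tau(p_\cdot)$ converge to those of the Gaussian field with mean $\bar f_\tau$ and covariance $\mu(h_{\tau,x}h_{\tau,x'})$.

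\section{Controlling the random field}

\subsection{Rich training sets}

Let $\cB$ be the linear span of the $B_{kl}$, let $\cL$ be the Lie algebra that it generates, and let $\cG$ be the group generated by the flows of elements of $\cB$. In this section and in Appendices \ref{ap:dense} and \ref{ap:rich} we assume:
\begin{itemize}
\item[(H3)] $\sigma(z)=\alpha_1z+\alpha_3z^3+\alpha_5z^5+\cdots$ is odd, $\alpha_1\alpha_3\alpha_5\ne0$, and $\sigma$ and each of its derivatives are bounded.
\end{itemize}
This holds for $\tanh$, $\arctan$, $\operatorname{erf}$ and $\sin$. To erase the initial field we will also use:
\begin{itemize}
\item[(H4)] $|a|$ is bounded away from zero. The density of $\mu_{\rm in}$ is even, is bounded above and below by positive constants on a centered box or ball, and vanishes outside it.
\end{itemize}
Let $[s_-,s_+]$ be the convex hull of the support of $s=a^2$. Every element of $\cL$ has the form $F(s,y)\cdot\partial_y$, where $F$ is a polynomial in $s$ whose coefficients are odd, analytic and bounded in $y$. In particular it is complete.

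Call a set of inputs \emph{unisolvent} if no nonzero polynomial of degree at most $5$ vanishes on it. For $d=1$ this means that it has at least six points.

\begin{lemma}\label{lem:local}
Let $X^0\subset X$ be unisolvent. There are $R_0,c_0,C>0$, depending only on $X^0$, $\sigma$ and $s_\pm$, such that the following holds for $s\in[s_-,s_+]$ and $|y|\le R_0$.
\begin{enumerate}[(i)]
\item Some $E\in\cL$ satisfies $E=-sy+O(|y|^3)$ and $2y\cdot E\le-s|y|^2-c_0|y|^4$.
\item If $s_->0$, some $E'\in\cB$ satisfies $E'=L_sy+O(|y|^3)$ with $L_s+L_s^\top\le0$, and its trajectories obey $|y_t|\le Ce^{-c_0t}$ for $t\ge0$.
\end{enumerate}
\end{lemma}

This is proved in Appendix \ref{ap:jets}. We call $X$ \emph{rich} if it contains a unisolvent set $X^0$ and some element of $\cG$ maps $\supp\mu$ into $\{|y|<R_0\}$, where $R_0$ is the radius associated with $X^0$.

\begin{proposition}\label{prop:rich}\hfill
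\begin{enumerate}[(i)]
\item A unisolvent set is rich if $\mu_{\rm in}$ is supported close enough to the origin.
\item If $\sigma=\tanh$, any unisolvent set becomes rich after adding at most $2d$ suitable points.
\item If $\sigma=\tanh$ and no nonzero real analytic function on $\R^d$ vanishes at all of $X_1,X_2,\dots$, then $\{X_1,\dots,X_N\}$ is rich for all large $N$.
\end{enumerate}
\end{proposition}

Part (i) is the definition, and the other parts are proved in Appendix \ref{ap:rich}. The hypothesis of (iii) holds for every bounded sequence of distinct points when $d=1$. It holds almost surely for independent samples from a density, because they are dense in a set of positive measure.

\subsection{The reachable functions}

For $\Psi\in\cG$ define
\[
\cH_\Psi=\operatorname{span}\big\{x\mapsto(\Psi_*\mu)\big((\Phi^*V_k)\,p_x\big)\ :\ \Phi\in\cG,\ 1\le k\le N\big\}.
\]
The choice $\Phi=\mathrm{id}$ gives the $N$ functions $K[\Psi_*\mu](\cdot,X_k)$, which span the corrections available to the linear flow. The other elements come from holonomy.

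\begin{theorem}\label{thm:dense}
If $X$ is rich, then $\cH_\Psi$ is dense in $C(\Omega)$ for every $\Psi\in\cG$.
\end{theorem}

The proof occupies Appendix \ref{ap:dense}. We can now state the principal result in full.

\begin{theorem}\label{thm:control}
Assume {\rm(H1)--(H3)}, let $\mu$ be symmetric and let $X$ be rich. Fix $Y^*\in\R^N$ and $\delta>0$. In each of the following cases there is a slow schedule with $|Y(t)-Y^*|\le\delta$, continued by $Y^*$ after time $Tn$, for which the conclusion holds with probability at least $1-\delta$ for all large $n$.
\begin{enumerate}[(i)]
\item \emph{Translation of the field.} If $g\in C(\Omega)$ and $g(X)=0$, then $\|f_\infty-\fN-g\|_\Omega\le\delta$, and the final kernel is within $O(n^{-1/2})$ of $K$.
\item \emph{Erasure of the field.} If {\rm(H4)} holds, $f^*\in C(\Omega)$ and $f^*(X)=Y^*$, then $\|f_\infty-f^*\|_\Omega\le\delta$.
\end{enumerate}
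\end{theorem}

For $x\notin X$, Lemma \ref{lem:indep} shows that $\fN(x)$ has a nondegenerate Gaussian limit. So, by Theorem \ref{thm:life}, neither (ii) nor (i) with $g\neq0$ can be achieved in time $o(n)$ when $\delta$ is small.

The proof uses two lemmas about the system \eqref{eq:rho0}--\eqref{eq:constraint}. In them, a \emph{path} is a solution of $\partial_\tau\Phi_\tau=B_\tau\circ\Phi_\tau$ with $B_\tau\in\cB$ piecewise constant. Any two elements of $\cG$ are joined by a path.

\begin{lemma}\label{lem:excursion}
Suppose that $\Phi_{\tau_0}=\Psi$ and $\bar Y(\tau_0)=Y^*$. Let $g\in\cH_\Psi$ with $g(X)=0$, and let $\delta>0$. The path and $\bar Y$ have a deterministic continuation, with $|\bar Y-Y^*|\le\delta$, to a time $\tau_1$ at which
\[
\Phi_{\tau_1}=\Psi,\qquad\bar Y(\tau_1)=Y^*,\qquad\rho_{\tau_1}(p_x)=\rho_{\tau_0}(p_x)+g(x).
\]
\end{lemma}

\begin{proof}
Write $g(x)=\sum_{i,k}\beta_{ik}(\Psi_*\mu)((\Phi_{(i)}^*V_k)p_x)$, a finite sum. Choose a path from $\Psi$ that visits each $\Phi_{(i)}\circ\Psi$, rests there for one unit of time, and finally retraces itself back to $\Psi$.

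First keep $\bar Y=Y^*$. Solve for $q$ on the outward half, and extend $q$ to be odd about the midpoint. In \eqref{eq:rho} the integral between two mirror times then vanishes, so $\rho$ takes the same value at both. Hence the constraint also holds on the way back. By uniqueness this is the solution, and $\rho$ returns to its starting value, whatever that value was.

Next let $\tilde q_k=\beta_{ik}$ during the $i$-th outward rest and $\tilde q=0$ at all other times. Define $\tilde\rho$ by \eqref{eq:rho} with multiplier $\tilde q$, starting from $0$ at time $\tau_0$. At the end of the path $\tilde\rho(p_x)=g(x)$. Therefore $\eta(\tau)=\tilde\rho_\tau(p_X)$ is a deterministic Lipschitz function vanishing at both ends. By linearity, following the path with $\bar Y=Y^*+\eta/M$ adds exactly $g/M$ to $\rho(p_\cdot)$. Repeat this $M$ times, where $M\ge\sup|\eta|/\delta$.
\end{proof}

\begin{lemma}\label{lem:erase}
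Assume {\rm(H4)} and let $X$ be rich. For each $\delta>0$ there is a path from the identity, of some duration $\tau_0$, such that $\E\sup_{x\in\Omega}|\G_n(h_{\tau_0,x})|^2\le\delta$ for every $n$.
\end{lemma}

\begin{proof}
Follow a fixed path that sends $\supp\mu$ into $\{|y|<R_0\}$, and then the field $E'$ of Lemma \ref{lem:local} for a time $T'$. The constants below do not depend on $T'$. We may take $\bar Y=0$, since this does not change $h_x:=h_{\tau_0,x}$. Fix $x\in\Omega$ and a multi-index $|\beta|\le d$, and let $h=\partial_x^\beta h_x$. We estimate $h$ by making two choices of $\G$ in \eqref{eq:affine}. Norms are those of $L^2(\mu)$.

The choice $\G(\cdot)=\mu(V_k\,\cdot)$ gives $\rho_0=0$, and hence $\rho\equiv0$. Therefore $\mu(V_kh)=0$ for all $k$.

Now choose $\G(\cdot)=\mu(\nabla h\cdot\nabla(\cdot))$. We have just seen that $\G(p_X)=0$, so $\rho_0=\G$. Equation \eqref{eq:rho} says that
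\[
\rho_\tau(h')=\int\nabla h'(\Phi_\tau)\cdot S_\tau\,d\mu,\qquad\partial_\tau S_\tau=DB_\tau(\Phi_\tau)S_\tau+\sum_kq_kV_k(\Phi_\tau),\qquad S_0=\nabla h .
\]
The constraint says that $S_\tau$ is orthogonal to every $V_k(\Phi_\tau)$. The multiplier, which may be very large, therefore drops out of the energy identity:
\[
\partial_\tau\|S_\tau\|^2=2\int S_\tau\cdot DB_\tau(\Phi_\tau)S_\tau\,d\mu .
\]
In the variables $(a,c,y)$ we have $DE'=\operatorname{diag}(0,0,L_s)+O(|y|)$. Since $L_s+L_s^\top\le0$ and $|y|$ decays exponentially on the support, $\|S_{\tau_0}\|\le C\|\nabla h\|$.

The $\xi_k$ span $\R^m$, so there are affine functions $\lambda_k(x)$ with $\sum_k\lambda_k(x)\xi_k=\xi$. Then $\tilde p_x=p_x-\sum_k\lambda_k(x)p_{X_k}$ vanishes to third order at $y=0$, and $\nabla\partial_x^\beta\tilde p_x=O(|y|^2)$. Using the constraint once more,
\[
\|\nabla h\|^2=\G(h)=\rho_{\tau_0}(\partial_x^\beta\tilde p_x)\le Ce^{-2c_0T'}\|S_{\tau_0}\|\le Ce^{-2c_0T'}\|\nabla h\| .
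\]

By Lemma \ref{lem:volterra}, $h=a\,\varphi(a^2,y)+\beta_0c$, with $\beta_0$ constant and $\varphi$ odd in $y$. Under (H4), $\varphi(s,\cdot)$ has mean zero and $\mu_{\rm in}$ satisfies a Poincar\'e inequality. Hence
\[
\E|\G_n(h)|^2\le\|h\|^2\le C\|\nabla h\|^2\le Ce^{-4c_0T'}.
\]
Integrate over $x$, sum over $\beta$, use the embedding $H^d(\Omega)\subset C(\Omega)$, and take $T'$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:control}]
A continuous function vanishing on $X$ can be approximated by elements of $\cH_\Psi$ that vanish on $X$. Indeed, take an approximation $\tilde g$ from Theorem \ref{thm:dense} and subtract $K'(\cdot,X)K'^{-1}\tilde g(X)$, where $K'=K[\Psi_*\mu]$.

For (i), start with $\bar Y(0)=Y^*$, so that $\rho_0(p_\cdot)=\fN$. Apply Lemma \ref{lem:excursion} with $\Psi=\mathrm{id}$ to an approximation of $g$ within $\delta/3$.

For (ii), first follow a path given by Lemma \ref{lem:erase}, with $\bar Y=Y^*$. By \eqref{eq:affine} and Markov's inequality we can arrange that $\|\rho_{\tau_0}(p_\cdot)-\bar f_{\tau_0}\|_\Omega\le\delta/3$ with probability at least $1-\delta/2$. The function $\bar f_{\tau_0}$ is deterministic and continuous, and equals $Y^*$ on $X$. Now apply Lemma \ref{lem:excursion} with $\Psi=\Phi_{\tau_0}$ to an approximation of $f^*-\bar f_{\tau_0}$ within $\delta/3$.

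In both cases keep $|\bar Y-Y^*|\le\delta/2$ and end with a rest. It remains to realize the path $B_\tau=\sum_{k<l}A_{kl}(\tau)B_{kl}$ by a slow schedule. Assign a different odd frequency $j$ to each pair $k<l$ and put
\[
\zeta_j=\sqrt{2|A_{kl}|/j}\,\big(\ii\operatorname{sign}(A_{kl})\,e_k+e_l\big),\qquad Z_j=(K_\tau+\ii j)\zeta_j .
\]
The path then solves \eqref{eq:Phi}. Slowing the path and $\bar Y$ by a factor $M$ leaves the final $\rho$ unchanged and multiplies the $Z_j$ by $M^{-1/2}$. For large $M$ we get $|Y(t)-Y^*|\le\delta$. Theorem \ref{thm:limit} completes the proof.
\end{proof}

\begin{remark}
For finitely many test inputs, unisolvence alone is enough for almost every scale of initialization. Dilate $\mu_{\rm in}$ by a factor $\lambda>0$. The generators of $\cH_{\mathrm{id}}$ are analytic in $\lambda$. For small $\lambda$, Theorem \ref{thm:dense} shows that evaluation on any given finite set is surjective on $\cH_{\mathrm{id}}$. A maximal minor is thus a nonzero analytic function of $\lambda$. For $\lambda$ outside its discrete zero set, Lemma \ref{lem:excursion} shifts the predictions at the test inputs by arbitrary prescribed amounts.
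\end{remark}

\appendix

\section{Estimates along training}

We work on the event \eqref{eq:event}, with $n$ large.

\subsection{Proof of Theorem \ref{thm:life}}\label{ap:life}

Let $2\lambda$ be the least eigenvalue of $K$, and take $c_0\le1$. Let $\cT$ be the set of $t$ such that $\|K^n-K\|\le\lambda$ and $|U|\le\Lambda_1$ on $[0,t]$, where $\Lambda_1$ will be chosen below. It is a closed interval containing $0$.

On $\cT$, equation \eqref{eq:flow} gives $\partial_t|f_t(X)|\le-\lambda|f_t(X)|+C\Lambda$, and after time $t_1$ the residual decays exponentially. Hence
\[
|f_t(X)|+|r(t)|\le C_0,\qquad\ell(t)\le C_0(1+t_1),
\]
with $C_0$ independent of $\Lambda_1$. Lemma \ref{lem:normal} gives $\Theta_t=\mathrm{id}+O(\e+\e^2\ell)$, and so $K^n_t=K+O(\e+\e^2\ell)$. It also gives
\[
p_x\circ\Theta_t=p_x\circ\Xi_t+\e\sum_kU_kV_kp_x+O(\e^2+\e^3\ell).
\]
Since $f_t(x)=\G_n(p_x\circ\Theta_t)+\e^{-1}\mu(p_x\circ\Theta_t)$, we obtain, uniformly on $\Omega$,
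\begin{equation}\label{eq:master}
f_t(x)=f_0(x)+K(x,X)U(t)+\e^{-1}\mu(p_x\circ\Xi_t)+O(\e+\e^2\ell).
\end{equation}
If $\mu$ is symmetric the third term vanishes, because $p_x\circ\Xi_t$ is odd. In general it equals
\begin{equation}\label{eq:third}
\e\sum_{k<l}\int_0^t\dot\cA_{kl}\;\mu\big((B_{kl}p_x)\circ\Xi_{t'}\big)\,dt'=\e\sum_{k<l}\cA_{kl}(t)\,\mu(B_{kl}p_x)+O(\e^3\ell^2),
\end{equation}
which is $O(\e\ell)$. In both cases $f_t=f_0+K(\cdot,X)U+O(\e+t_1/n_*)$. Evaluation on $X$ gives $|U|\le C_0/\lambda+O(\e+c_0)$.

Choose $\Lambda_1=C_0/\lambda+1$, then $c_0$ small, then $n$ large. Both inequalities defining $\cT$ are now strict on $\cT$, so $\cT=[0,\infty)$. In particular $\ell(\infty)<\infty$, the parameters converge, and $f_\infty(X)=Y^*$. Evaluating \eqref{eq:master} on $X$ determines $U(\infty)$. Substituting this value back gives \eqref{eq:life} and, with \eqref{eq:third}, gives \eqref{eq:area}. \qed

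\subsection{Proof of Theorem \ref{thm:limit}}\label{ap:limit}

Let $2\lambda$ be the minimum over $[0,T]$ of the least eigenvalue of $K_\tau$, and put $D(t)=\sup_{t'\le t}\|K^n_{t'}-K_{t'/n}\|$. Let $\cT$ be the set of $t\le nT$ such that $D(t)\le\lambda$ and $|U|\le\Lambda_1$ on $[0,t]$. Define
\[
v(t)=(K^n_t)^{-1}\big(f_t(X)-\bar Y(\tau)\big).
\]
As before, $|f_t(X)|$, $|r|$ and $|v|$ are bounded on $\cT$ by a constant $C_0$ independent of $\Lambda_1$. In particular $\ell\le C_0Tn$. The estimates below hold on $\cT$, uniformly for test functions $h$ in bounded subsets of $C^\infty(\R^{d+3})$.

\smallskip\noindent\emph{Step 1: slow variables.}
By Lemma \ref{lem:normal}, $\Theta_t=\Xi_t+O(\e)$, and both maps are bounded in each $C^j$ on compact sets. If $h$ is odd, then $\mu(h\circ\Xi_t)=0$, so
\[
\sqrt n\,\mu^n_t(h)=\G_n(h\circ\Theta_t)+\e^{-1}\mu(h\circ\Theta_t-h\circ\Xi_t)=O(1).
\]
For odd $h$ define
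\[
\rho^n_t(h)=\sqrt n\,\mu^n_t(h)-\sum_kv_k\,\mu^n_t(V_kh).
\]
Then $\rho^n_t(h)=O(1)$, $\rho^n_t(p_X)=\bar Y(\tau)$ and $\rho^n_0(h)=\rho_0(h)+O(\e)$. By \eqref{eq:flow}, $\partial_t\mu^n_t(h)=\e\sum_lr_l\mu^n_t(V_lh)$. For even $h$ this reads
\begin{equation}\label{eq:even}
\partial_t\mu^n_t(h)=\e^2\Big[\sum_lr_l\,\rho^n_t(V_lh)+\sum_{k,l}v_kr_l\,\mu^n_t(V_kV_lh)\Big].
\end{equation}
In particular $\dot K^n_t=O(\e^2)$. Differentiating the definition of $v$ gives
\[
r-\dot v=(K^n_t)^{-1}(\dot K^n_tv+\e^2\bar Y')=:\e^2q^n(\tau),\qquad q^n=O(1).
\]
Applying \eqref{eq:even} to $V_kh$, we find for odd $h$
\begin{equation}\label{eq:odd}
\partial_t\rho^n_t(h)=\e^2\Big[\sum_kq^n_k\,\mu^n_t(V_kh)-\sum_{k,l}v_kr_l\,\rho^n_t(V_lV_kh)-\sum_{i,k,l}v_iv_kr_l\,\mu^n_t(V_iV_lV_kh)\Big].
\end{equation}
Thus $\mu^n_t$ on even functions and $\rho^n_t$ on odd functions are bounded and have derivatives $O(\e^2)$.

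\smallskip\noindent\emph{Step 2: fast variables.}
Let $u^\perp=\operatorname{Re}\sum_j\ii j\zeta_je^{\ii jt}$, so that $Y=\bar Y+K_\tau u+u^\perp$. Put $e=f_t(X)-\bar Y-K_\tau u$. Then $r=u^\perp-e$ and, between jumps,
\[
\dot e=-K^n_te+(K^n_t-K_\tau)u^\perp+O(\e^2).
\]
Also $v-u=(K^n_t)^{-1}(e+(K_\tau-K^n_t)u)$. Therefore
\begin{equation}\label{eq:track}
|r-u^\perp|+|v-u|\le C\big(D(t)+\e^2+e^{-\lambda(t-t_*)}\big).
\end{equation}
Regard $u$ and $u^\perp$ as trigonometric polynomials in $t$ with coefficients depending on $\tau$. The constant term of $u_ku^\perp_l$ is $A_{kl}$. The constant terms of $u^\perp_l$ and $u_iu_ku_l^\perp$ vanish, because all frequencies are odd. Nonconstant terms will be removed by the following consequence of integration by parts. If $F=O(1)$ and $\dot F=O(\e^2)$ between a bounded number of jumps, then
\begin{equation}\label{eq:osc}
\e^2\int_0^tF(t')e^{\ii jt'}dt'=O(\e^2)\qquad(j\in\mathbb Z\setminus\{0\},\ t\le nT).
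\end{equation}

\smallskip\noindent\emph{Step 3: the kernel.}
Fix $t=n\tau\in\cT$ and test against $h_{t'}=h\circ\Phi_{\tau,t'/n}$. This function has the parity of $h$ and satisfies $\partial_{t'}h_{t'}=-\e^2B_{t'/n}h_{t'}$.

For even $h$, integrate the derivative of $\mu^n_{t'}(h_{t'})$ using \eqref{eq:even}. Replace $r,v$ by $u^\perp,u$ using \eqref{eq:track}. Then discard the oscillating terms using \eqref{eq:osc}, which applies by Step 1. Since $A$ is antisymmetric, $\sum_{k,l}A_{kl}V_kV_l=B_{t'/n}$, and the remaining term cancels the one coming from $\partial_{t'}h_{t'}$. We are left with
\[
|\mu^n_t(h)-\mu^n_0(h\circ\Phi_\tau)|\le C\e^2+C\e^2\int_0^tD .
\]
Moreover $\mu^n_0(h\circ\Phi_\tau)=\mu_\tau(h)+O(\e)$. Taking $h=V_kp_{X_l}$ and using Gr\"onwall's inequality, we get $D=O(\e)$. It follows that
\begin{equation}\label{eq:evenlimit}
\mu^n_t(h)=\mu_\tau(h)+O(\e)\qquad\text{for all even }h .
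\end{equation}

\smallskip\noindent\emph{Step 4: the field.}
Treat \eqref{eq:odd} in the same way. The cubic term averages to zero. The quadratic term produces the operator $-\sum_{k,l}A_{kl}V_lV_k=B_{t'/n}$, which again cancels. With \eqref{eq:evenlimit} we obtain, for odd $h$,
\[
\rho^n_t(h)=\rho_0(h\circ\Phi_\tau)+\sum_k\int_0^\tau q^n_k(\tau')\,\mu_{\tau'}\big(V_k(h\circ\Phi_{\tau,\tau'})\big)\,d\tau'+O(\e).
\]
Subtract \eqref{eq:rho} and put $Q(\tau)=\int_0^\tau(q^n-q)$. For $h=p_{X_l}$ the left sides agree, so integration by parts gives
\[
K_\tau Q(\tau)=\int_0^\tau\partial_{\tau'}G(\tau,\tau')\,Q(\tau')\,d\tau'+O(\e),
\]
with $G$ as in Lemma \ref{lem:volterra}. Hence $Q=O(\e)$. The same integration by parts for general $h$ gives $\rho^n_t(h)=\rho_\tau(h)+O(\e)$.

\smallskip\noindent\emph{Step 5: conclusion.}
We have $U(t)=v(t)-v(0)+\int_0^\tau q^n$, so $|U|\le2C_0+T\|q\|_\infty+O(\e)$. The bound on $q$ from Lemma \ref{lem:volterra} does not involve $\Lambda_1$. Choosing $\Lambda_1$ large and then $n$ large makes both inequalities defining $\cT$ strict, and so $\cT=[0,nT]$. Now \eqref{eq:limK} is a case of \eqref{eq:evenlimit}. Estimate \eqref{eq:limf} follows from $f_t(x)=\rho^n_t(p_x)+K^n_t(x,X)v$ and \eqref{eq:track}.

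Under the last hypothesis of the theorem, \eqref{eq:track} gives $r(nT)=O(\e)$. As long as $K^n_t\ge\lambda$ afterwards, the residual decays exponentially. By \eqref{eq:flow} each neuron then moves by $O(\e^2)$ and $f_t$ changes by $O(\e)$. The kernel changes by $O(\e^2)$, so the condition $K^n_t\ge\lambda$ persists for all time. \qed

\section{The Lie algebra of brackets}\label{ap:dense}

\subsection{Jets at the origin (Proof of Lemma \ref{lem:local})}\label{ap:jets}

Let $e_1,\dots,e_m$ be the basis of $\R^m$, with $e_m$ the direction of $b$. By \eqref{eq:bracket}, up to $O(|y|^5)$,
\[
B_{xx'}=\Big[\alpha_1^2z+\alpha_1\alpha_3(z^3+3zz'^2)+s(1+x\cdot x')\big(6\alpha_1\alpha_3z'+18\alpha_3^2z^2z'+20\alpha_1\alpha_5z'^3\big)\Big]\xi'-(x\leftrightarrow x').
\]
This is a polynomial of degree at most $5$ in each of $x$ and $x'$. By unisolvence, each of its coefficients is a linear combination of its values on $X^0\times X^0$. Each coefficient is therefore the $3$-jet of an element of $\cB$. We use the following ones, for $1\le i\le d$.
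\begin{itemize}
\item The coefficient of $x_i'^2$, divided by $6\alpha_1\alpha_3$, gives $D_i\in\cB$ with
\[
D_i=s\,w_ie_i+O(|y|^3),\qquad y\cdot D_i=s\,w_i^2+b^2w_i^2+O(s|y|^4+|y|^6).
\]
For the second formula, note that the quartic part of $y\cdot B_{xx'}$ at $s=0$ is $2\alpha_1\alpha_3(zz'^3-z^3z')$.
\item The coefficient of $x_i'$ has linear part $\alpha_1^2(be_i-w_ie_m)+6\alpha_1\alpha_3s(be_i+w_ie_m)$. That of $x_ix_i'^2$ has linear part $6\alpha_1\alpha_3s(be_i+w_ie_m)$. Their difference gives $J_i\in\cB$ with
\[
J_i=be_i-w_ie_m+O(|y|^3).
\]
These linear parts generate $\mathfrak{so}(m)$.
\item The coefficient of $x_1'^4$, divided by $20\alpha_1\alpha_5$, gives $H\in\cB$ with $H=s\,w_1^3e_1+O(|y|^5)$.
\end{itemize}

For (i), consider the pairs $(L,P)$, consisting of a matrix and a homogeneous cubic field, such that $\cL$ contains a field $sLy+P(y)+O(s|y|^3+|y|^5)$. They form a finite dimensional space. Brackets with the $J_i$ show that it is invariant under $\mathfrak{so}(m)$, hence under $SO(m)$. The average over $SO(m)$ of the pair given by $D_1$ has $L=\mathrm{Id}/m$, and $y\cdot P$ is a positive multiple of $|y|^4$. Multiplying a corresponding field by $-m$ gives $E$, and the inequality holds for small $|y|$.

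For (ii), take $E'=J_1-\sum_iD_i$. Its linear part acts by $\left(\begin{smallmatrix}-s&1\\-1&0\end{smallmatrix}\right)$ on $(w_1,b)$ and by $-s$ on the other coordinates. The symmetric part is nonpositive, and the eigenvalues have negative real parts, uniformly for $s\in[s_-,s_+]$. So the origin is uniformly exponentially stable. All these constructions use only the inputs in $X^0$. \qed

\subsection{Proof of Theorem \ref{thm:dense}}

Let $\widehat\cG$ be the group generated by the flows of $\cL$. Its elements have the form $(a,c,y)\mapsto(a,c,\psi_s(y))$, where $\psi_s$ is an odd diffeomorphism depending analytically on $(s,y)$. Put $\mu'=\Psi_*\mu$. Given $(a,c)$, the law $\mu'_s$ of $y$ under $\mu'$ has a density and depends continuously on $s=a^2$.

Let $\nu$ be a signed measure on $\Omega$ that annihilates $\cH_\Psi$. By the Hahn--Banach theorem it suffices to prove that $\nu=0$. Put
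\[
\varphi(y)=\int\sigma(\xi\cdot y)\,d\nu(x),\qquad\omega(W)=\mu'\big(W(a\varphi+c\,\nu(\Omega))\big)
\]
for vector fields $W$. The assumption says that $\omega(\Phi^*V_k)=0$ for all $\Phi\in\cG$.

\smallskip\noindent\emph{Step 1: the same holds for $\Phi\in\widehat\cG$.}
Consider the function
\[
(t_1,\dots,t_j)\longmapsto\omega\big((e^{t_1F_1})^*\cdots(e^{t_jF_j})^*V_k\big).
\]
It vanishes when all $F_i\in\cB$. Differentiation at $0$ gives $\omega(\ad_{F_1}\cdots\ad_{F_j}V_k)=0$ for all $j$ and all $F_i\in\cB$. By the Jacobi identity this extends to $F_i\in\cL$. For $F_i\in\cL$ the function above is real analytic on $\R^j$, because the fields are analytic and complete and $\mu'$ has compact support. Its Taylor series at $0$ vanishes, so it is zero.

\smallskip\noindent\emph{Step 2: pulling back by a contraction.}
Let $y_t$ be the trajectory of $E$ from a point $|y|\le R_0$, and let $M_t=\partial y_t/\partial y$. By Lemma \ref{lem:local},
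\[
|y_t|^2\le C\min\{e^{-st},(1+t)^{-1}\}.
\]
The field $W_t=(e^{tE})^*V_k$ has bounded components in the directions $a$ and $c$. Its $y$-component is
\[
a\,\sigma'(\xi_k\cdot y_t)\,M_t^{-1}\xi_k-\sigma(\xi_k\cdot y_t)\int_0^tM_{t'}^{-1}(\partial_aE)(y_{t'})\,dt' ,
\]
where $\partial_aE=O(|y|)$. The matrix $N_t=e^{-st}M_t^{-1}$ satisfies $\dot N_t=N_t\,O(|y_t|^2)$. It follows that
\begin{equation}\label{eq:crude}
|W_t|\le C(1+t)^Ce^{st}\qquad\text{for all }s\in[s_-,s_+].
\end{equation}
If in addition $s\ge s_+/2$, then $N_t=N_\infty+O(e^{-st})$, with $N_\infty$ continuous in $(s,y)$. In that range $\sigma'(\xi_k\cdot y_t)=\alpha_1+O(e^{-st})$, and the term containing the integral is $O(e^{-st/2}\int_0^te^{st'/2}dt')=O(1)$. Thus
\begin{equation}\label{eq:fine}
W_t=\alpha_1a\,e^{st}(N_\infty\xi_k)\cdot\partial_y+O(1)\qquad\text{for }s\ge s_+/2 .
\end{equation}

\smallskip\noindent\emph{Step 3: isolating the largest output weights.}
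Let $\Psi'\in\widehat\cG$, with $y$-component $\psi'_s$, map $\supp\mu'$ into $\{|y|<R_0\}$. Such maps exist because $X$ is rich. Let $\pi$ be the law of $s$. By Step 1, \eqref{eq:crude} and \eqref{eq:fine},
\[
0=\omega(\Psi'^*W_t)=\alpha_1\int_{s\ge s_+/2}s\,e^{st}\,\Gamma(s)\,d\pi(s)+O(e^{3s_+t/4}),\qquad\Gamma(s)=\int\nabla\varphi\cdot(\psi_s')^*(N_\infty\xi_k)\,d\mu'_s .
\]
The function $\Gamma$ is continuous and $s_+\in\supp\pi$. Suppose $\Gamma(s_+)\ne0$. Then $\Gamma$ has no zero on some interval $[s_+-2\eta,s_+]$ with $0<\eta<s_+/8$. That interval contributes at least a constant times $e^{(s_+-\eta)t}$ in absolute value, and everything else is $O(e^{(s_+-2\eta)t})$. This is impossible, so $\Gamma(s_+)=0$.

\smallskip\noindent\emph{Step 4: linearizing coordinates.}
From now on $s=s_+$, and elements of $\cL$ are regarded as fields on $\R^m$. By Poincar\'e's linearization theorem \cite[Chapter 5]{Arnold}, an analytic field with linear part $-s\,\mathrm{Id}$, $s>0$, is conjugate to its linear part by an analytic local map $\kappa$ tangent to the identity. The formula $\kappa(y)=e^{st}\kappa(y_t)$ extends $\kappa$ to an analytic diffeomorphism from the basin of attraction $\mathcal U\supset\{|y|\le R_0\}$ onto $\R^m$. We have $\kappa=\lim e^{st}y_t$, so $\kappa$ is odd, and $D\kappa=N_\infty^{-1}$. In the coordinates $v=\kappa(y)$, the field $N_\infty\xi_k$ is therefore the constant field $\xi_k$.

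Fix one $\Psi'$ as in Step 3. For continuous fields $F$ on $\mathcal U$ put
\[
\omega'(F)=\int\nabla\varphi\cdot(\psi'_s)^*F\,d\mu'_s .
\]
This is a vector valued measure with compact support in $\mathcal U$. Step 3 applies equally to $e^{t_jF_j}\circ\dots\circ e^{t_1F_1}\circ\Psi'$, for $F_i\in\cL$ and small $t_i$. Differentiation gives $\omega'(\ad_{F_1}\cdots\ad_{F_j}\xi_k)=0$. Since the $\xi_k$ span $\R^m$, the functional $\omega'$ vanishes on the smallest closed subspace $\cN\subset C^\infty(\mathcal U,\R^m)$ that contains the fields constant in $v$ and is invariant under $\ad\cL$. This subspace is also invariant under brackets with the closure $\overline\cL$ of $\cL$ in $C^\infty(\mathcal U,\R^m)$.

\smallskip\noindent\emph{Step 5: $\cN$ contains all even polynomial fields.}
For $F\in\cL$, the field $(e^{tE})^*F=e^{st}F(e^{-st}v)$ belongs to $\overline\cL$. Indeed, if a compactly supported distribution annihilates $\cL$, its value on this field is an analytic function of $t$ with zero Taylor series. Rescaling and letting $t\to\infty$, we see that $\overline\cL$ contains the lowest order homogeneous part of $F$. That part has the same expression in $v$ as in $y$.

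Applied to $J_i$, $D_1$ and $H$, this shows that $\overline\cL$ contains $\mathfrak{so}(m)$, $v_1\partial_1$ and $v_1^3\partial_1$. The first two generate all linear fields. Hence the homogeneous fields of a given degree in $\cN$ form a space invariant under $GL^+(m)$. Since
\[
[v_1^3\partial_1,v_1^j\partial_1]=(j-3)\,v_1^{j+2}\partial_1,
\]
$\cN$ contains $v_1^j\partial_1$ for every even $j$. As $m\ge2$, it then contains $(\lambda\cdot v)^j\,e$ whenever $\lambda\cdot e=1$. By scaling and continuity this holds for all $\lambda,e\in\R^m$. These fields span all homogeneous fields of degree $j$.

\smallskip
By the Weierstrass theorem, $\omega'$ vanishes on every continuous field with $F(-v)=F(v)$. The field $(\psi'_s)_*\nabla\varphi$ has this property, because $\varphi$, $\psi'_s$ and $\kappa$ are odd. We conclude that $\int|\nabla\varphi|^2d\mu'_s=0$. Since $\mu'_s$ has a density and $\varphi$ is analytic, $\varphi$ is constant. Lemma \ref{lem:indep} gives $\nu=0$. \qed

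\section{A global contraction for the hyperbolic tangent}\label{ap:rich}

\begin{lemma}\label{lem:spiral}
Let $\sigma=\tanh$, $d=1$ and $0<R_1<R_2$. There are $\gamma>0$ and $T>0$ such that, for $x=1/2$ and $x'=2\gamma-2$, the time $T$ flow of $B_{xx'}$ maps $[-R_2,R_2]^2$ into $(-R_1,R_1)^2$ for every $s\in[0,s_+]$.
\end{lemma}

\begin{proof}
We have $\xi\cdot\xi'=\gamma$, $P:=|\xi|^2=5/4$ and $Q:=|\xi'|^2=5+O(\gamma)$. Use the coordinates $z_1=\xi\cdot y$, $z_2=\xi'\cdot y$, and put $S_i=\sinh z_i$, $C_i=\cosh z_i$. By \eqref{eq:bracket},
\[
B_{xx'}=\frac{\alpha\,\xi'-\beta\,\xi}{C_1^2C_2^2},\qquad\alpha=S_1C_1-2s\gamma\frac{S_2}{C_2},\qquad\beta=S_2C_2-2s\gamma\frac{S_1}{C_1}.
\]
Removing the positive denominator only changes the speed, and leaves $\dot z_1=\gamma\alpha-P\beta$, $\dot z_2=Q\alpha-\gamma\beta$. Write $S_1=\sqrt P\,R\cos\vartheta$ and $S_2=\sqrt Q\,R\sin\vartheta$. On a compact annulus around the origin, uniformly in $s$,
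\begin{align*}
R\dot R&=\gamma\big[(R^2\cos^2\vartheta+2s)C_1^2-(R^2\sin^2\vartheta+2s)C_2^2\big]+O(\gamma^2),\\
\dot\vartheta&=\sqrt{PQ}\,C_1C_2+O(\gamma).
\end{align*}
Thus $R$ varies by $O(\gamma)$ during a turn. Integrate $dR/d\vartheta$ over a full turn, substituting $\vartheta\mapsto\pi/2-\vartheta$ in the second term. The change in $R$ is
\[
\frac\gamma{R\sqrt{PQ}}\int_0^{2\pi}(R^2\cos^2\vartheta+2s)\left[\sqrt{\frac{1+PR^2\cos^2\vartheta}{1+QR^2\sin^2\vartheta}}-\sqrt{\frac{1+QR^2\cos^2\vartheta}{1+PR^2\sin^2\vartheta}}\right]d\vartheta+O(\gamma^2).
\]
The bracket is negative because $P<Q$. For small $\gamma>0$, every full turn inside the annulus therefore lowers $R$ by at least a fixed multiple of $\gamma$, and takes a bounded time. No piece of trajectory inside the annulus raises $R$ by more than $O(\gamma)$.

Choose the annulus $R'\le R\le2R''$, where $\{R\le R''\}$ contains the large square and $\{R\le2R'\}$ lies in the small square for all small $\gamma$. A trajectory starting in the large square cannot reach the outer boundary. It reaches $\{R\le R'\}$ within a uniformly bounded time, and afterwards it stays in $\{R\le2R'\}$.
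\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rich}]
For (ii), let $R_0$ be the radius of the given unisolvent set. Choose $R_2$ with $\supp\mu_{\rm in}\subset[-R_2,R_2]^m$, and $R_1<\min\{R_2,R_0/\sqrt m\}$. On the $i$-th coordinate axis of $\R^d$ add the two inputs of Lemma \ref{lem:spiral}. Their bracket $B^{(i)}$ moves only $(w_i,b)$, exactly as in that lemma. Applying $e^{TB^{(1)}},\dots,e^{TB^{(d)}}$ in turn brings every coordinate of $y$ into $(-R_1,R_1)$.

For (iii), the polynomials of degree at most $5$ form a finite dimensional space, so some initial segment $X^0$ is unisolvent. Construct $B^{(1)},\dots,B^{(d)}$ for its radius $R_0$. Suppose that a vector valued measure on a compact set annihilates every $B_{X_kX_l}$. Its value on $B_{xx'}$ is analytic in $(x,x')$. By the hypothesis, used in one variable at a time, this value is identically zero. Hence each $B^{(i)}$ is a uniform limit, on any compact set, of finite combinations of the $B_{X_kX_l}$. Take a compact neighborhood of all the trajectories used in (ii). By continuous dependence, the flows of sufficiently good approximations still map $\supp\mu$ into the open set $\{|y|<R_0\}$. They involve only finitely many of the inputs.
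\end{proof}

\end{document}
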